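\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\allowdisplaybreaks

\title{\bf No Error Metric Identifies the Value Function\\ of a Diffusion from Data with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value functions in reinforcement learning are often estimated by minimizing an error metric computed from a candidate's values along observed trajectories. For data with jumps, a bipower variation metric has been proposed as a way to learn the value function of the latent continuous diffusion, and the removal of its remaining bias was left open. We prove that no error metric recovers this value function in general. We give an explicit three-dimensional jump diffusion, with arbitrarily rare jumps, in which a wrong value function and the true one generate processes with exactly the same law, jointly with the jump times. It follows that, up to a constant factor, no metric has a smaller worst-case bias than the one that discards every episode containing a jump. If the jump intensity is bounded, accuracy $\eps$ still costs a number of episodes exponential in $1/\eps$. For metrics built from time windows of length $h$, which include the temporal-difference and bipower metrics, the optimal error exponent is of exact order $\eps^{2^{\lceil 1/h\rceil}}$, even without jumps. The obstruction is not a lack of information: a statistic that compares two candidates directly succeeds in all our examples with $O(\eps^{-4})$ episodes.
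\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) relies on policy evaluation, that is, on estimating the value function of a policy from observed episodes. The most convenient approach imitates supervised learning. One chooses an error metric, averages it over the episodes, and minimizes the average over a family of candidate value functions. This can work only if the metric ranks the true value function ahead of the wrong ones.

For deterministic dynamics the mean-square temporal-difference error (MSTDE) of \citet{doya} has this property. Under noise it does not, which is the double sampling problem of \citet{baird}. For diffusions, \citet{jiazhou} showed that the MSTDE minimizes a quadratic variation and misses the value function. They proposed a martingale loss, which is correct but uses the whole remainder of each episode.

Jumps add a further difficulty. \citet{jkqw} regard them as contamination and aim at the value function of the latent continuous diffusion. The martingale loss does not serve this aim, because the realized return contains the effect of the jumps. They therefore introduced the mean-square bipower variation error (MSBVE) and proved that it removes the jump variation from the limit of the MSTDE. They also found that a bias remains, and left its removal for future work. Their results raise a basic question: \emph{is there any error metric whose minimizer is the latent value function?}

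In this paper we show that there is none. We allow any measurable function of the candidate's values, the rewards and the jump times along a continuously observed episode. Our main result, Theorem~\ref{thm:twin}, gives a jump diffusion and a wrong candidate for which all these data have the same law as they have for the true value function. The jump intensity in this model depends on the state, and its mean $\lambda$ can be arbitrarily small. The error of the wrong candidate is of order $\lambda$, which is the largest possible order (Theorem~\ref{thm:bias}).

We then measure the cost of error metrics under more restrictive jump mechanisms. If the intensity is bounded, the number of episodes needed for accuracy $\eps$ is at least exponential in $1/\eps$ (Theorem~\ref{thm:clock}). If $n-1$ jumps occur at fixed equally spaced times and redraw the state, the best possible cost is of order $\eps^{-2^n}$ (Theorem~\ref{thm:scheduled}). The same doubly exponential law holds without any jumps for metrics that are sums over time windows of length $1/n$ (Theorems~\ref{thm:window} and~\ref{thm:upper}). This class contains the MSTDE, the MSBVE, and their multipower, thresholded and Huber variants. Costs are measured by the exponential rate at which the probability of preferring a wrong candidate decays.

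What separates these results from earlier work is that they concern all metrics at once, on problems that are statistically easy. \citet{baird}, \citet{barnard}, \citet[Section~11.6]{suttonbarto} and \citet{jiazhou} show that particular objectives or updates fail. The lower bounds of \citet{wfk} and \citet{foster} apply to all algorithms, but they concern offline problems in which the data carry too little information. The known remedies for double sampling leave the class of error metrics. They use an auxiliary function \citep{antos}, a kernel on pairs of states \citep{feng}, synthetic states \citep{zhuying}, or a fixed-point iteration \citep{mou}. \citet{gao} learn the value function of the jump diffusion itself, which is a different target. In the language of forecast evaluation, we prove a failure of elicitability. The usual obstruction there is a non-convex level set \citep{gneiting}, although \citet{frongillo} showed that it is not the only one. It does not arise here, because mixtures of martingale laws are martingale laws.

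Some ideas in the proofs have antecedents. Drifts that are invisible in a process's own filtration appear in the insider trading model of \citet{kyle}, and \citet{fwy} constructed processes that imitate Brownian motion in a weaker sense. Exponents of the form $2^{n}$ are familiar from the error bounds of \citet{sturm} for linear matrix inequalities. The comparison statistic in Section~\ref{sec:scope} combines the monotonicity of temporal-difference learning \citep{tvr} with the pairwise viewpoint of \citet{xiejiang}. We use it only as a benchmark.

The rest of the paper is organized as follows. Section~\ref{sec:setup} describes the model and defines error metrics. Section~\ref{sec:theory} contains the main results. Section~\ref{sec:scope} examines two ways of enlarging the class of methods, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{Model Setup}\label{sec:setup}

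The policy is fixed and the horizon is $[0,1]$. The state space is $\R^d$ or $\T\times\R^{d-1}$, where $\T=\R/2\pi\mathbb{Z}$. The latent state follows
\begin{equation}\label{eq:latent}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t ,
\end{equation}
and we write $P^0$ and $E^0$ for its law and expectation. The observed state has the same initial law and follows
\begin{equation}\label{eq:observed}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t+L_t\,dN_t ,
\end{equation}
where $N$ counts the jumps and the jump size $L_t$ may be random. We write $P$ and $E$ for the observed model. The target is the latent value function
\[
J^*(t,x)=E^0\Big[\int_t^1 r(s,X_s)\,ds+g(X_1)\,\Big|\,X_t=x\Big].
\]

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{itemize}
\item[(i)] From every starting point, \eqref{eq:latent} has a unique solution, which is continuous up to time $1$.
\item[(ii)] The functions $r$, $g$ and $J^*$ are continuous, and $\sup|r|+\sup|g|\le1$.
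\item[(iii)] Almost surely there are finitely many jumps, all in $(0,1)$.
\end{itemize}
\end{assumption}

A \emph{candidate} is a continuous function $J(t,x)$ with $|J|\le1$ and $J(1,X_1)=g(X_1)$ almost surely. Its error is
\[
\err(J)=\big\{E|J(0,X_0)-J^*(0,X_0)|^2\big\}^{1/2}.
\]
We also use the accumulated temporal-difference error with the jumps removed,
\[
M^J_t=J(t,X_t)+\int_0^t r(s,X_s)\,ds-\sum_{s\le t}\big[J(s,X_s)-J(s,X_{s-})\big].
\]

The \emph{record} of $J$ on an interval $I=[s,s']$ is the process
\[
\mathcal{R}_I(J)=\big(J(t,X_t),\ r(t,X_t),\ N_t-N_s\big)_{t\in I}.
\]
An \emph{error metric with window $h$} is a finite sum
\begin{equation}\label{eq:metric}
\ell(J)=\sum_k \ell_k\big(\mathcal{R}_{I_k}(J)\big),
\end{equation}
where the intervals $I_k$ have length at most $h$ and the $\ell_k$ are arbitrary measurable functions. When no window is mentioned we mean $h=1$, so that $\ell$ is any function of the whole record. On a grid of step $\Delta t$, the MSTDE has window $\Delta t$, the MSBVE has window $2\Delta t$, and the martingale loss has window $1$. A metric is called \emph{square integrable} if each summand in \eqref{eq:metric} is square integrable for the candidates being compared.

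Let $\hat\ell_m(J)$ be the average of $\ell(J)$ over $m$ independent episodes. For a wrong candidate $K$, put
\[
D=\ell(K)-\ell(J^*),\qquad
\I(\ell,K)=-\lim_{m\to\infty}\frac1m\log P\big\{\hat\ell_m(K)\le\hat\ell_m(J^*)\big\}.
\]
The limit exists by Chernoff's theorem, which is recalled in the appendix. We call $\I(\ell,K)$ the \emph{error exponent}. Asymptotically, it takes $1/\I(\ell,K)$ episodes to divide the probability of failure by $e$. A second measure of performance is the signal-to-noise ratio $ED/\sd(D)$. Neither measure changes when $\ell$ is rescaled.

\section{Theoretical Analysis of Error Metrics}\label{sec:theory}

\subsection{Deterministic Setting}

Suppose that $\sigma=0$ and that there are no jumps. Then $M^{J^*}$ is constant in time. Hence the MSTDE $\ell(J)=\sum_{i=0}^{n-1}(M^J_{(i+1)/n}-M^J_{i/n})^2$ vanishes at $J^*$, and the Cauchy--Schwarz inequality gives $\err(J)^2\le nE\ell(J)$. Short windows are therefore enough in this setting.

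\subsection{Stochastic Setting with Continuous Dynamics}

Once there is noise, every metric with a short window is extremely inefficient.

\begin{theorem}\label{thm:window}
Let $0<h\le1$ and $\eps>0$, and define $\eta$ in either of the following ways.
\begin{itemize}
\item[(a)] With $n=\lceil1/h\rceil$ and $C_h=300n/(1-(n-1)h)$, assume $\eps\le1/C_h$ and let $\eta=(C_h\eps)^{2^n}$.
\item[(b)] Assume $h\le1/2$ and $\eps\le1/3600$, and let $\eta=2^{-2^{\lfloor1/(4h)\rfloor}}$.
\end{itemize}
Then there are a model without jumps on $\T\times\R^2$ and a smooth candidate $K$ with $\err(K)\ge\eps$ such that every square integrable error metric with window $h$ satisfies
\begin{equation}\label{eq:lower}
ED\le\sqrt{\eta}\,\sd(D)\qquad\text{and}\qquad\I(\ell,K)\le\eta .
\end{equation}
The coefficients of the model are smooth. The drift is linear with Lipschitz constant at most $1$. The matrix $\sigma\sigma^\top$ depends only on time and has eigenvalues in $[1/2,3/2]$.
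\end{theorem}

For example, \citet{jkqw} use $\Delta t=0.001$ in their simulations. On this grid, part (b) bounds the worst-case error exponent of every metric built from two consecutive increments by $2^{-2^{125}}$.

The exponent $2^n$ in part (a) cannot be improved. It is attained by an MSTDE whose weights grow doubly exponentially in time.

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $0<\eps\le1$. Define $\omega_i=2^{i+2}(\eps/64)^{2^i}$ and
\begin{equation}\label{eq:weighted}
\ell(J)=\sum_{i=0}^{n-1}\omega_i^{-2}\big(M^J_{(i+1)/n}-M^J_{i/n}\big)^2 .
\end{equation}
In every model without jumps, every candidate $K$ with $\err(K)\ge\eps$ satisfies $ED\ge(\eps/64)^{2^{n-1}}\sd(D)$ and
\[
P\big\{\hat\ell_m(K)\le\hat\ell_m(J^*)\big\}\le\exp\big\{-m(\eps/64)^{2^n}\big\}\qquad\text{for all }m\ge1 .
\]
\end{theorem}

By a union bound, $(64/\eps)^{2^n}\log(|\mathcal F|/\beta)$ episodes suffice for accuracy $\eps$ with probability $1-\beta$ over any finite family $\mathcal F$ that contains $J^*$. Together, the two theorems show that for each fixed $h$ the best worst-case error exponent is of exact order $\eps^{2^{\lceil1/h\rceil}}$ as $\eps\to0$. For $h=1$ this is the usual $\eps^2$. Each additional window squares the cost.

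\subsection{Stochastic Setting with Jump Noise}\label{sec:jumps}

Without jumps, Theorem~\ref{thm:window} can be avoided by using the whole episode. We now show that jumps remove this option.

Fix $0<\lambda\le1$ and write $\tau=1-t$. The state is $X=(\Theta,V,Y)\in\T\times\R^2$, with latent dynamics
\begin{equation}\label{eq:model}
\begin{aligned}
d\Theta_t&=dB^1_t,\\
dV_t&=\Big(-\frac{2}{\tau}V_t+\frac{3\lambda}{2}Y_t\Big)dt+dB^2_t,\\
dY_t&=\Big(-\frac{2}{\tau}+2\lambda\Big)Y_t\,dt+dB^3_t ,
\end{aligned}
\end{equation}
where $dB_t=\Sigma(t)^{1/2}dW_t$. We set
\[
\Sigma(t)=\begin{pmatrix}
1&-\frac{\lambda\tau}{4}&-\frac12\\[2pt]
-\frac{\lambda\tau}{4}&3&\frac32-\frac{3\lambda\tau}{4}\\[2pt]
-\frac12&\frac32-\frac{3\lambda\tau}{4}&\frac32-\lambda\tau
\end{pmatrix},
\qquad
S(t)=\tau\begin{pmatrix}1+\frac{\lambda\tau}{4}&\frac12\\[2pt]\frac12&\frac12\end{pmatrix}.
\]
The matrix $\Sigma$ is uniformly positive definite. The angle $\Theta$ is a Brownian motion, and $(V,Y)$ is pulled to zero at time $1$ like a Brownian bridge. Let $\pi_t$ be the product of the uniform law on $\T$ and the normal law $\mathcal N(0,S(t))$. The initial law is $\pi_0$. Jumps occur with intensity
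\begin{equation}\label{eq:intensity}
q(t,X_{t-})=2\lambda Y_{t-}^2/\tau ,
\end{equation}
and a jump at time $t$ replaces the state by an independent draw from $\pi_t$. The rewards are $r=0$ and $g(\theta,v,y)=\cos\theta$.

\begin{theorem}\label{thm:twin}
In this model $X_t$ has law $\pi_t$, and $N$ has the law of a Poisson process of rate $\lambda$. The latent value function is $J^*(t,x)=e^{-\tau/2}\cos\theta$. The candidate
\[
K(t,x)=e^{-\tau/2}\cos\big(\theta+\lambda\tau v/6\big)
\]
has $\err(K)\ge\lambda/15$, and
\begin{equation}\label{eq:twin}
\big(K(t,X_t),N_t\big)_{0\le t\le1}\ \overset{d}{=}\ \big(J^*(t,X_t),N_t\big)_{0\le t\le1}.
\end{equation}
\end{theorem}

Thus $\ell(K)$ and $\ell(J^*)$ have the same distribution for \emph{every} error metric. If $\ell$ is square integrable, the central limit theorem gives
\[
\liminf_{m\to\infty}P\big\{\hat\ell_m(K)\le\hat\ell_m(J^*)\big\}\ge\tfrac12 .
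\]
This failure occurs with continuous observation, perfect jump detection and unlimited data, for a family of two candidates of which one is correct.

The mechanism is as follows. The wrong angle $\Theta+\lambda\tau V/6$ has a drift that steers it to $\Theta$ at time $1$. Ordinarily this drift would become predictable from the angle's own past. The jumps remove paths at exactly the rate that keeps it unpredictable on the paths that remain.

In the setting of \citet{jkqw}, the jumps are driven by a counting process that is independent of $W$, whereas the intensity \eqref{eq:intensity} is an unbounded function of the state. The next two theorems treat independent clocks. First, a bounded intensity can be generated by a Poisson clock independent of $W$, by letting the jump size be zero with a state-dependent probability. Arrivals of size zero are not observed.

\begin{theorem}\label{thm:clock}
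Let $\Lambda>0$ and $0<\eps\le1/15$. In the model above take $\lambda=15\eps$, and replace the intensity $q$ by $\min(q,\Lambda)$. Then $\err(K)\ge\eps$, and every bounded error metric satisfies
\[
\I(\ell,K)\le\frac{2000\,\eps^2}{\Lambda}\exp\Big(-\frac{\Lambda}{30\eps}\Big).
\]
If $\ell$ uses only finitely many observation times, the same bound holds in a model whose drift is Lipschitz in $x$ uniformly over $t\in[0,1]$.
\end{theorem}

Second, call the jumps \emph{scheduled} if their times are independent of everything else and each jump redraws the state from the latent marginal law at that time. The observed and latent states then have the same marginal laws.

\begin{theorem}\label{thm:scheduled}
\begin{itemize}
\item[(a)] Add scheduled jumps to the model of Theorem~\ref{thm:window}, and suppose that they cut $[0,1]$ into intervals of length at most $h$. Then \eqref{eq:lower} holds for every square integrable error metric, whatever its window.
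\item[(b)] Theorem~\ref{thm:upper} remains true with scheduled jumps at the times $1/n,\dots,(n-1)/n$.
\end{itemize}
\end{theorem}

With $n-1$ equally spaced scheduled jumps, the best worst-case error exponent over all error metrics is therefore of exact order $\eps^{2^n}$.

\subsection{Bias Analysis}

We now determine the smallest bias that a metric can guarantee. Let $\mathcal M(p)$ be the class of models whose jumps have an intensity $q(t,X_{t-})$ with
\[
E^0\Big[\Big(\int_0^1q(t,X_t)\,dt\Big)^2\Big]\le p^2 .
\]
The jump sizes are unrestricted. Let $\operatorname{bias}_p(\ell)$ be the supremum of $\err(J)$ over all models in $\mathcal M(p)$ and all candidates with $E\ell(J)\le E\ell(J^*)$. The simplest response to jumps is to discard every episode that contains one, which gives the metric
\[
\ell_{\rm disc}(J)=\mathbf 1\{N_1=0\}\,\big(M^J_1-M^J_0\big)^2 .
\]

\begin{theorem}\label{thm:bias}
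Let $0<p\le1$. Then $\operatorname{bias}_p(\ell_{\rm disc})\le4p$, and every bounded error metric satisfies $\operatorname{bias}_p(\ell)\ge p/90$.
\end{theorem}

In the worst case, no use of bipower variation, thresholds or robust losses improves on $\ell_{\rm disc}$ by more than a constant factor.

\section{Beyond Error Metrics}\label{sec:scope}

\subsection{Metrics That See the State}

One may let a metric depend on the states themselves and on the whole function $J$, for instance through its derivatives. This does not help if the method has to work in arbitrary coordinates. Fix a finite grid $\mathcal T\subset[0,1]$. An \emph{extended metric} with window $h$ on the state space $\T^4$ is a sum of the form \eqref{eq:metric} in which $\ell_k$ is a bounded measurable function of $J\in C([0,1]\times\T^4)$ and of the states, rewards and jump increments observed on $\mathcal T\cap I_k$.

\begin{theorem}\label{thm:coordinates}
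Take the model of Theorem~\ref{thm:window} or of Theorem~\ref{thm:twin}. Let $\ell$ be an extended metric, with window $h$ in the first case. There is a smooth time-dependent embedding of the state space into $\T^4$, with smooth extensions of $J^*$ and $K$, for which \eqref{eq:lower} holds in the first case and $E\ell(K)\le E\ell(J^*)$ holds in the second.
\end{theorem}

The embedding moves on the time scale of the grid. The theorem therefore does not exclude methods that exploit known smoothness of the dynamics in given coordinates.

\subsection{Comparing Two Candidates}

The two records, viewed jointly, do reveal which candidate is right. For smooth candidates $J$ and $K$ and a constant $\Lambda\ge0$, define
\[
\mathcal G(J,K)=\int_0^1e^{\Lambda t}\,(J-K)(t,X_t)\,d\big(M^J_t+M^K_t\big).
\]
This statistic is antisymmetric, and it is a sum over arbitrarily short windows. We prefer $J$ to $K$ when its sample mean is positive.

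\begin{theorem}\label{thm:pair}
Let $J^*$ and $K$ be smooth, and put $\kappa_t=(K-J^*)(t,X_t)$. Suppose that $N_1$, $\langle M^{J^*}\rangle_1$ and $\langle M^K\rangle_1$ have $L^2$-norms at most $C_0$, where $C_0\ge1$, and that
\begin{equation}\label{eq:jumpcond}
E\sum_{t}e^{\Lambda t}(\kappa_t^2-\kappa_{t-}^2)\ge-\Lambda E\int_0^1e^{\Lambda t}\kappa_t^2\,dt .
\end{equation}
If $\err(K)\ge\eps$, then the mean of $\mathcal G(J^*,K)$ over $m$ episodes is positive with probability at least $1-400C_0^2e^{2\Lambda}/(m\eps^4)$.

Condition \eqref{eq:jumpcond} holds with $\Lambda=0$ if the jumps are absent or scheduled. It holds whenever the intensity is bounded by $\Lambda$, and it holds with $\Lambda=4\lambda$ for the model and candidate of Theorem~\ref{thm:twin}.
\end{theorem}

In all our examples both quadratic variations are at most $1$. So the data contain the answer, and a local statistic extracts it at polynomial cost. The loss comes from requiring the comparison to have the form $\ell(K)-\ell(J)$.

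\section{Conclusion}\label{sec:conclusion}

We asked whether a suitable error metric can recover the value function of a latent diffusion from data with jumps. In general none can, because a wrong candidate may produce a record with exactly the same law as the true one. The best achievable bias has the same order as the bias from discarding contaminated episodes. For short windows, or for scheduled jumps, suitable metrics exist, but their optimal cost is doubly exponential in the number of windows or jumps. These results favor estimating equations and direct comparisons of candidates over the search for better metrics.

Two questions remain open. Theorem~\ref{thm:clock} is only a lower bound on the cost, and we do not know whether the exact identity \eqref{eq:twin} can occur with a bounded intensity. We also do not know how much an extended metric can gain when the coefficients are known to be smooth in the given coordinates.

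\appendix
\section{Proofs}\label{app}

We first recall two standard results. Let $D_1,D_2,\dots$ be independent copies of an integrable variable $D$, with sample mean $\bar D_m$. Chernoff's theorem (\citealp{chernoff}; \citealp[Corollary~2.2.19]{dz}) states that
\begin{equation}\label{eq:chernoff}
\I(D):=-\lim_{m\to\infty}\frac1m\log P(\bar D_m\le0)=-\log\inf_{\vartheta\ge0}Ee^{-\vartheta D}.
\end{equation}
If $D\ge-b_0$ and $\mu=ED>0$, the one-sided Bernstein inequality \citep[Proposition~2.14]{wainwright} gives
\begin{equation}\label{eq:bernstein}
P(\bar D_m\le0)\le\exp\Big\{-\frac{m\mu^2}{2(ED^2+b_0\mu/3)}\Big\}.
\end{equation}

The following three lemmas are used repeatedly. The first bound in Lemma~\ref{lem:change}(b) is the argument of \citet{chapman}.

\begin{lemma}\label{lem:change}
In (a) and (b), let $Q\ll P$ have density $\Phi$, and let $D$ be integrable under $P$ and $Q$ with $E_QD\le0$.
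\begin{itemize}
\item[(a)] Under $P$ we have $\I(D)\le E_Q\log\Phi$.
\item[(b)] If $E\Phi^2\le1+\eta$ and $ED^2<\infty$, then $ED\le\sqrt\eta\,\sd(D)$ and $\I(D)\le\eta$.
\item[(c)] If uniformly bounded variables $D^{(k)}$ converge to $D$ in total variation, then $\limsup_k\I(D^{(k)})\le\I(D)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\vartheta\ge0$, Jensen's inequality gives
$Ee^{-\vartheta D}\ge E_Q[e^{-\vartheta D}/\Phi]\ge\exp(-E_Q\log\Phi)$. Apply \eqref{eq:chernoff}.

(b) We have $ED\le ED-E_QD=E[(1-\Phi)(D-ED)]\le\sqrt\eta\,\sd(D)$. Also $E_Q\log\Phi\le\log E\Phi^2\le\eta$.

(c) Let $\vartheta_k\ge0$ be arbitrary, and pass to a subsequence converging to some $\vartheta\in[0,\infty]$. If $\vartheta<\infty$, then $Ee^{-\vartheta_kD^{(k)}}\to Ee^{-\vartheta D}$. If $\vartheta=\infty$, then
\[
\liminf_kEe^{-\vartheta_kD^{(k)}}\ge\sup_{\vartheta'\ge0}E\big[e^{-\vartheta'D}\mathbf 1\{D\le0\}\big]=\lim_{\vartheta'\to\infty}Ee^{-\vartheta'D}.
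\]
In both cases the lower limit is at least $\inf_{\vartheta\ge0}Ee^{-\vartheta D}$. Apply \eqref{eq:chernoff}.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $\Theta$ be uniform on $\T$ and independent of a $\sigma$-field $\mathcal A$, and let $U$ be $\mathcal A$-measurable. Then $\Theta+U$ is uniform and independent of $\mathcal A$, and
\[
E\big[(\cos(\Theta+U)-\cos\Theta)^2\mid\mathcal A\big]=1-\cos U .
\]
If $U\sim\mathcal N(0,s^2)$ with $s^2\le1/25$, then $E(1-\cos U)\ge0.49s^2$.
\end{lemma}

\begin{proof}
The first two claims follow by integrating over $\Theta$. For the last, $1-e^{-s^2/2}\ge(s^2/2)(1-s^2/4)$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\mathcal H$ be a space of centered jointly Gaussian variables under $P^0$. On a compact interval $[s,s']$, let $Y$ be a continuous adapted process with values in $\mathcal H$, and let $k\ge0$ be a continuous function. Put $\Pi_t=\exp\{-\frac12\int_s^tk(u)Y_u^2\,du\}$ and $dP_t=\Pi_t\,dP^0/E^0\Pi_t$. Then the variables in $\mathcal H$ are centered and jointly Gaussian under $P_t$.

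Let $\xi$ and $\zeta$ be It\^o processes with deterministic bounded diffusion coefficients. Suppose that their values, and their drifts $\dot\xi$ and $\dot\zeta$, lie in $\mathcal H$ and are bounded in $L^2$. Writing $\Cov_t$ for covariance under $P_t$, the function $\Cov_t(\xi_t,\zeta_t)$ is absolutely continuous, and
\begin{equation}\label{eq:tilt}
\begin{aligned}
\frac{d}{dt}\Cov_t(\xi_t,\zeta_t)={}&\Cov_t(\dot\xi_t,\zeta_t)+\Cov_t(\xi_t,\dot\zeta_t)+\frac{d\langle\xi,\zeta\rangle_t}{dt}\\
&-k(t)\Cov_t(\xi_t,Y_t)\Cov_t(\zeta_t,Y_t).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By the Karhunen--Lo\`eve expansion, $\int_s^tkY^2du=\sum_i\mu_iG_i^2$, where the $\mu_i\ge0$ are summable and the $G_i$ are independent standard normal variables in the closure of $\mathcal H$. The change of measure rescales each $G_i$ and leaves their orthogonal complement unchanged. This proves the first claim.

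It\^o's formula gives $\frac{d}{dt}E^0\Pi_t=-\frac12kE^0[\Pi_tY_t^2]$ and
\[
\frac{d}{dt}E^0[\Pi_t\xi_t\zeta_t]=E^0\Big[\Pi_t\Big(\dot\xi_t\zeta_t+\xi_t\dot\zeta_t+\frac{d\langle\xi,\zeta\rangle_t}{dt}-\frac k2Y_t^2\xi_t\zeta_t\Big)\Big].
\]
Differentiate the quotient, and use the Gaussian identity $\Cov_t(Y_t^2,\xi_t\zeta_t)=2\Cov_t(\xi_t,Y_t)\Cov_t(\zeta_t,Y_t)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:window}}

We construct a driftless reference law $Q$ under which the two records have the same law on every window. The model $P$ is a very small perturbation of $Q$. Until Step~5, $n$ is any positive integer with $(n-1)h<1$. Put
\[
\delta=\frac{1-(n-1)h}{2n},\qquad a=\frac{\delta}{50},\qquad t_j=j(h+2\delta),
\]
so that $t_{n-1}+2\delta=1$ and $a\le1/100$. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\psi'\le2$.

\medskip\noindent\emph{Step 1: two plane curves.}
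Let $\rho_0=3\eps\le1/10$ and $\rho_{j+1}=\rho_j^2/(\rho_j+a)$. Then
\begin{equation}\label{eq:radii}
0<\rho_j-\rho_{j+1}=\frac{a\rho_j}{\rho_j+a}\le a,\qquad
\frac{\rho_j^2}{\rho_{j+1}}=\rho_j+a,\qquad
\frac{\rho_j(\rho_j-\rho_{j+1})}{\rho_{j+1}}=a .
\end{equation}
Identify $\R^2$ with $\mathbb C$, and write a dot for the real inner product. Choose $k_j>0$ with $|1+k_j(1+\mathrm i)|=\rho_j/\rho_{j+1}$, and define
\[
v_0=\rho_0,\qquad v_{j+1}=\frac{v_j}{1+k_j(1+\mathrm i)},\qquad p_j=\frac{(1-\mathrm i)v_{j+1}}{\rho_{j+1}^2}.
\]
We have $v_j-v_{j+1}=k_j(1+\mathrm i)v_{j+1}$ and $1+k_j\le\rho_j/\rho_{j+1}$. Hence
\[
|v_j|=\rho_j,\quad|v_j-v_{j+1}|\le\sqrt2(\rho_j-\rho_{j+1}),\quad|p_j|=\frac{\sqrt2}{\rho_{j+1}},\quad p_j\cdot v_j=p_j\cdot v_{j+1}=1 .
\]
Define
\begin{align*}
u(t)&=v_0+\sum_{j=0}^{n-2}\psi\Big(\frac{t-t_j}{\delta}\Big)(v_{j+1}-v_j),\\
p(t)&=p_0+\sum_{j=0}^{n-2}\psi\Big(\frac{t-t_j-\delta}{\delta}\Big)(p_{j+1}-p_j).
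\end{align*}
Thus $u$ moves from $v_j$ to $v_{j+1}$, then $p$ moves from $p_j$ to $p_{j+1}$, and then both rest for time $h$. While $u$ makes its $j$th move, and during the preceding period of length $h$, we have $p=p_j$. Therefore
\begin{equation}\label{eq:orth}
u(t)\cdot p(t)=1,\qquad u'(t)\cdot p(s)=0\quad\text{whenever }0\le t-s\le h .
\end{equation}
Let $\gamma(t)=\frac12(1+t)|u(t)|^2$ and
\[
c(t)=\gamma'(t)p(t)-u(t)-(1+t)u'(t).
\]
Since $\gamma'=\frac12|u|^2+(1+t)u\cdot u'$, the first identity in \eqref{eq:orth} gives
\begin{equation}\label{eq:uc}
2u\cdot c+|u|^2=0 .
\end{equation}

We claim that $|c|\le1/2$. At every time there is a $j$ such that $|u|\le\rho_j$, $|u'|\le2\sqrt2(\rho_j-\rho_{j+1})/\delta$ and $|p|\le\sqrt2/\rho_{j+1}$. By \eqref{eq:radii},
\[
|\gamma'|\,|p|\le\frac{\rho_j+a}{\sqrt2}+\frac{8a}{\delta}<\frac14,
\qquad
|u|+2|u'|\le\frac1{10}+\frac{4\sqrt2\,a}{\delta}<\frac14 .
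\]
This proves the claim.

\medskip\noindent\emph{Step 2: the model.}
The state is $(\Theta,Z)\in\T\times\R^2$. Initially $\Theta_0$ is uniform and $Z_0$ is an independent standard normal vector. Under $Q$ the state has no drift and has diffusion matrix
\[
\sigma\sigma^\top=\begin{pmatrix}1&c(t)^\top\\c(t)&I_2\end{pmatrix},
\]
whose eigenvalues are $1$ and $1\pm|c(t)|$. Put $w=v_{n-1}/2$ and $\chi(t)=\psi((t-t_{n-1})/\delta)$, and define the two angles
\[
A_t=\Theta_t+\chi(t)\,w\cdot Z_t,\qquad\tilde A_t=\Theta_t+\big(u(t)-\chi(t)w\big)\cdot Z_t .
\]
They coincide at $t=1$. Since $u=2w$ wherever $\chi\ne0$, \eqref{eq:uc} shows that both have quadratic variation rate $1-|w|^2\chi(2-\chi)\le1$. Let $\alpha(t)=\exp\{-\frac12(\langle A\rangle_1-\langle A\rangle_t)\}$, which is deterministic and lies in $[e^{-1/2},1]$.

The model $P$ is obtained from $Q$ by giving $\Theta$ the drift $-\chi'(t)\,w\cdot Z_t$. Under $P$ the angle $A$ has no drift. Take $r=0$ and terminal reward $\cos A_1$. Then $J^*(t,X_t)=\alpha(t)\cos A_t$, and we define $K(t,X_t)=\alpha(t)\cos\tilde A_t$. Since $\tilde A_0-A_0\sim\mathcal N(0,9\eps^2)$, Lemma~\ref{lem:angle} gives $\err(K)^2\ge e^{-1}\cdot0.49\cdot9\eps^2\ge\eps^2$.

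\medskip\noindent\emph{Step 3: under $Q$, the angles have the same law on every window.}
Let $I=[s,s']$ have length at most $h$. By Lemma~\ref{lem:angle}, each of $A_s$ and $\tilde A_s$ is uniform and independent of $Z$ and of the increments of $\Theta$. It therefore suffices to compare the increments over $I$, which are centered Gaussian.

Suppose first that $s'\le t_{n-1}$. Then $A=\Theta$ has Brownian increments on $I$, and $d\tilde A=u'\cdot Z\,dt+d\Theta+u\cdot dZ$. For a step function $f$ let $\xi_t=\int_s^tf\,d\tilde A$. Since $Z_t$ has covariance $(1+t)I_2$,
\[
\frac{d}{dt}E_Q[Z_t\xi_t]=f\,\big[(1+t)u'+c+u\big]=f\gamma'p .
\]
By \eqref{eq:orth}, $u'(t)\cdot E_Q[Z_t\xi_t]=0$ for $t\in I$. Hence
\[
\frac{d}{dt}E_Q\xi_t^2=2f\,u'\cdot E_Q[Z_t\xi_t]+f^2=f^2 .
\]
So $\tilde A$ also has Brownian increments on $I$.

Suppose next that $s'>t_{n-1}$. Then $s>t_{n-1}-h$, so $u=2w$ on $I$. With $\bar A=\Theta+w\cdot Z$ we have, on $I$,
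\[
A=\bar A-(1-\chi)\,w\cdot Z,\qquad\tilde A=\bar A+(1-\chi)\,w\cdot Z .
\]
By \eqref{eq:uc}, $d\langle\bar A,w\cdot Z\rangle=(w\cdot c+|w|^2)\,dt=0$ on $I$. Thus the increments of $\bar A$ over $I$ are independent of the process $(w\cdot Z_t)_{t\in I}$. Changing the sign of that process preserves the joint law and exchanges the increments of $A$ and $\tilde A$.

\medskip\noindent\emph{Step 4: change of measure.}
Let $\eta_*=(\rho_{n-1}/a)^2$, and assume that $\eta_*\le1$. The Lipschitz constant of the drift is then at most $\rho_{n-1}/\delta\le1/50$. By Girsanov's theorem, $\Phi=dQ/dP=\exp(\Xi_1-\frac12\Gamma)$ for a continuous martingale $\Xi$ with
\[
\Gamma=\langle\Xi\rangle_1=\int_0^1\big[(\sigma\sigma^\top)^{-1}\big]_{11}\,\chi'(t)^2(w\cdot Z_t)^2\,dt .
\]
This is a nonnegative Gaussian quadratic form, and
\[
E\Gamma\le2\cdot\frac2\delta\cdot2|w|^2=\frac{2\rho_{n-1}^2}{\delta}\le\frac{\eta_*}{2500}.
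\]
If $\mu_i$ are its eigenvalues, then $Ee^{6\Gamma}=\prod_i(1-12\mu_i)^{-1/2}\le(1-12E\Gamma)^{-1/2}$. In particular, Novikov's condition holds. Writing $\Phi^2=\exp(2\Xi_1-4\Gamma)\exp(3\Gamma)$ and applying the Cauchy--Schwarz inequality, we obtain
\[
E\Phi^2\le(Ee^{6\Gamma})^{1/2}\le1+\eta_* .
\]
Each summand of a square integrable metric is therefore integrable under $Q$, and Step~3 gives $E_QD=0$. Lemma~\ref{lem:change}(b) yields \eqref{eq:lower} with $\eta_*$ in place of $\eta$.

\medskip\noindent\emph{Step 5: choice of $n$.}
It remains to check that $\eta_*\le\eta$. We use the inequality $\rho_{j+1}/a\le(\rho_j/a)^2$.

In case (a), take $n=\lceil1/h\rceil$. Then $\rho_0/a=C_h\eps$, so $\eta_*\le(C_h\eps)^{2^n}$.

In case (b), take $n=\lfloor1/(2h)\rfloor+1\ge2$, so that $a\ge1/(200n)$. By \eqref{eq:radii}, $\rho_j$ decreases by at least $a/3$ at each step while $\rho_j\ge a/2$. Since $3\rho_0/a\le1800n\eps\le n/2$, we have $\rho_j\le a/2$ for $j=\lceil n/2\rceil\le n-1$. Hence $\eta_*\le2^{-2^{\lfloor n/2\rfloor}}\le\eta$. \qed

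\subsection*{Proof of Theorem~\ref{thm:upper}}

We have $\omega_0=\eps/16$ and $\omega_{i+1}=2^{-i-1}\omega_i^2\le\omega_i/2$. Let $\|\cdot\|$ be the $L^2$-norm and $\kappa_t=(K-J^*)(t,X_t)$. Put
\[
\xi_i=M^{J^*}_{(i+1)/n}-M^{J^*}_{i/n},\qquad
\zeta_i=\kappa_{\frac{i+1}{n}-}-\kappa_{\frac in},\qquad
\mathcal E^2=\sum_{i=0}^{n-1}\frac{\|\zeta_i\|^2}{\omega_i^2}.
\]
Then $D=\sum_i\omega_i^{-2}\zeta_i(\zeta_i+2\xi_i)$. Each $\xi_i$ is a variable bounded by $1$ minus its conditional mean at time $i/n$. Hence $|\xi_i|\le2$, $\|\xi_i\|\le1$ and $E[\xi_i\kappa_{i/n}]=0$.

Since $\kappa_1=0$ and $\|\kappa_{t-}\|=\|\kappa_t\|$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:tail}
\|\kappa_{i/n}\|\le\sum_{j\ge i}\|\zeta_j\|\le\mathcal E\Big(\sum_{j\ge i}\omega_j^2\Big)^{1/2}\le2\omega_i\mathcal E .
\end{equation}
Therefore
\[
\mu:=ED\ge\mathcal E^2-2\sum_i\frac{\|\kappa_{(i+1)/n}\|}{\omega_i^2}\ge\mathcal E^2-4\mathcal E\sum_i2^{-i-1}\ge\mathcal E^2-4\mathcal E .
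\]
If $\err(K)\ge\eps$, then \eqref{eq:tail} with $i=0$ gives $\mathcal E\ge8$. So $\mu\ge\mathcal E^2/2\ge32$.

Let $\Omega=\sum_i\omega_i^{-2}\le\frac43\omega_{n-1}^{-2}$, so that $1/\Omega\ge12(\eps/64)^{2^n}$. Since $|\zeta_i+2\xi_i|\le8$, we have $\|D\|\le8\mathcal E\sqrt\Omega$, and hence $ED^2\le128\mu\Omega$. This gives $\mu^2/ED^2\ge1/(4\Omega)$, which proves the first claim. Also $D\ge-\sum_i\omega_i^{-2}\xi_i^2\ge-4\Omega$. By \eqref{eq:bernstein},
\[
P(\bar D_m\le0)\le\exp\Big(-\frac{m\mu}{259\,\Omega}\Big)\le\exp\Big(-\frac{m}{9\Omega}\Big),
\]
which proves the second claim. \qed

\subsection*{Proof of Theorem~\ref{thm:twin}}

Write $Z=(V,Y)^\top$ and $\nu=\lambda\tau\in[0,1]$.

\medskip\noindent\emph{Step 1: the latent model.}
The Schur complement of the first diagonal entry of $\Sigma$ is
\[
\begin{pmatrix}3-\nu^2/16&3/2-7\nu/8\\3/2-7\nu/8&5/4-\nu\end{pmatrix}.
\]
Its diagonal is positive, and its determinant is $\frac32-\frac38\nu-\frac{27}{32}\nu^2+\frac1{16}\nu^3\ge\frac9{32}$. So $\Sigma$ is uniformly positive definite.

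The linear equation \eqref{eq:model} has a unique solution on $[0,1)$. For a constant $C$ it satisfies $\frac{d}{dt}E^0|Z_t|^2\le(-4/\tau+C)E^0|Z_t|^2+C$. Hence $E^0|Z_t|^2=O(\tau)$ from every starting point. The expected size of the drift is then $O(\tau^{-1/2})$, which is integrable. So $Z_t$ converges almost surely as $t\to1$, and the limit is $0$.

Since $\Theta$ is a Brownian motion, $J^*=e^{-\tau/2}\cos\theta$. Put $U=\nu V/6$. We have $\lambda^2/36\le\Var U_0\le1/25$, so Lemma~\ref{lem:angle} gives $\err(K)^2\ge0.49\lambda^2/(36e)\ge(\lambda/15)^2$.

\medskip\noindent\emph{Step 2: the law of the state before the next jump.}
Start the process at a time $s<1$ with law $\pi_s$, and let $\varsigma$ be the time of the next jump. Apply Lemma~\ref{lem:tilt} with $k=4\lambda/\tau$ to the Gaussian space generated by $Z_s$ and the later increments of $B$. For $s\le t<1$, the probability of $\{\varsigma>t\}$ is $E^0\Pi_t$. Given this event, the path on $[s,t]$ has law $P_t$. Under $P_t$, the angle $\Theta_s$ is still uniform and independent of the Gaussian space.

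Let $F$ be the drift matrix of $Z$, and let $e_2=(0,1)^\top$. By \eqref{eq:tilt}, the covariance matrix of $Z_t$ under $P_t$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
S'=FS+SF^\top+(\Sigma_{ij})_{i,j=2,3}-k\,Se_2e_2^\top S .
\end{equation}
For the matrix $S(t)$ of Section~\ref{sec:jumps},
\[
FS+SF^\top=\begin{pmatrix}-4+\nu/2&-2+7\nu/4\\-2+7\nu/4&-2+2\nu\end{pmatrix},
\qquad
k\,Se_2e_2^\top S=\nu\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The right side of \eqref{eq:riccati} is therefore
\[
-\begin{pmatrix}1+\nu/2&1/2\\1/2&1/2\end{pmatrix},
\]
which equals $S'(t)$. By uniqueness, $X_t$ has law $\pi_t$ under $P_t$. It follows that $\frac{d}{dt}\log E^0\Pi_t=-\frac k2\cdot\frac\tau2=-\lambda$, so $P(\varsigma>t)=e^{-\lambda(t-s)}$.

After each jump the process restarts in the same way. Hence $N$ has the law of a Poisson process of rate $\lambda$. Conditioning on the last jump before $t$ shows that $X_t$ has law $\pi_t$.

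\medskip\noindent\emph{Step 3: two covariances vanish.}
Let $\tilde\Theta=\Theta+U$ and $H=V-\nu Y/2$. From \eqref{eq:model},
\begin{align*}
dU&=-\frac\lambda2H\,dt+\frac\nu6\,dB^2,\\
dH&=\Big(-\frac2\tau H+\lambda(2-\nu)Y\Big)dt+dB^2-\frac\nu2\,dB^3 .
\end{align*}
From $S(t)$ we obtain
\begin{equation}\label{eq:covs}
\Var_tY_t=\frac\tau2,\qquad\Cov_t(H_t,Y_t)=\frac\tau4(2-\nu),\qquad\Var_tH_t=\tau\Big(1-\frac\nu4+\frac{\nu^2}8\Big).
\end{equation}
From $\Sigma(t)$ we obtain
\begin{equation}\label{eq:brackets}
\begin{aligned}
\frac{d\langle Y,U\rangle}{dt}&=\frac\nu6\Big(\frac32-\frac{3\nu}4\Big)=\frac\lambda2\Cov_t(H_t,Y_t),\\
\frac{d\langle H,\tilde\Theta\rangle}{dt}&=-\frac\nu4+\frac\nu4+\frac\nu6\Big(3-\frac{3\nu}4+\frac{3\nu^2}8\Big)=\frac\lambda2\Var_tH_t,\\
\frac{d\langle\tilde\Theta\rangle}{dt}&=1-\frac{\nu^2}{12}+\frac{\nu^2}{12}=1 .
\end{aligned}
\end{equation}
Fix a step function $f$. Put $\xi_t=\int_s^tf\,d\Theta$ and $\tilde\xi_t=\int_s^tf\,d\tilde\Theta$, and define
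\[
y_1(t)=\Cov_t(Y_t,\tilde\xi_t-\xi_t),\qquad y_2(t)=\Cov_t(H_t,\tilde\xi_t).
\]
By \eqref{eq:tilt},
\begin{align*}
y_1'={}&\Big(-\frac2\tau+2\lambda-k\Var_tY_t\Big)y_1+f\Big[\frac{d\langle Y,U\rangle}{dt}-\frac\lambda2\Cov_t(H_t,Y_t)\Big],\\
y_2'={}&-\frac2\tau y_2+\big[\lambda(2-\nu)-k\Cov_t(H_t,Y_t)\big]\Cov_t(Y_t,\tilde\xi_t)\\
&+f\Big[\frac{d\langle H,\tilde\Theta\rangle}{dt}-\frac\lambda2\Var_tH_t\Big].
\end{align*}
All three square brackets vanish, by \eqref{eq:covs} and \eqref{eq:brackets}. Since $y_1(s)=y_2(s)=0$, we conclude that $y_1=y_2=0$ on $[s,1)$.

\medskip\noindent\emph{Step 4: equality in law.}
Applying \eqref{eq:tilt} once more and using Step~3,
\begin{align*}
\frac{d}{dt}\Var_t\tilde\xi_t&=-\lambda fy_2+f^2-k\Cov_t(Y_t,\tilde\xi_t)^2\\
&=f^2-k\Cov_t(Y_t,\xi_t)^2=\frac{d}{dt}\Var_t\xi_t .
\end{align*}
So $\Var_t\tilde\xi_t=\Var_t\xi_t$ for every $f$. Under $P_t$ the increments of $\Theta$ and $\tilde\Theta$ on $[s,t]$ are centered Gaussian, and hence they have the same law. By Lemma~\ref{lem:angle}, each of the two initial angles is uniform and independent of the increments. Thus, for every $t\in[s,1)$ and every measurable set $\mathcal B$ of paths,
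\[
P\big(\varsigma>t,\ \Theta|_{[s,t]}\in\mathcal B\big)=P\big(\varsigma>t,\ \tilde\Theta|_{[s,t]}\in\mathcal B\big).
\]
Sets of this form are closed under intersection, and they generate the $\sigma$-field on the space of paths with lifetime $\varsigma\wedge1$. Therefore the pair consisting of $\varsigma\wedge1$ and the path before that time has the same law for both angles.

The successive pairs form a Markov chain whose transition law depends only on the previous jump time. We have just shown that the initial and transition laws agree for the two angles. There are finitely many jumps, and both paths are continuous at time $1$. Hence
\begin{equation}\label{eq:angles}
(\tilde\Theta_t,N_t)_{0\le t\le1}\ \overset d=\ (\Theta_t,N_t)_{0\le t\le1},
\end{equation}
and \eqref{eq:twin} follows. \qed

\subsection*{Proof of Theorem~\ref{thm:clock}}

Let $Q$ be the model of Theorem~\ref{thm:twin}, and let $P$ be the model with intensity $\bar q=\min(q,\Lambda)$. They have the same latent dynamics and initial law, so $J^*$ and $\err(K)$ are unchanged. By \eqref{eq:twin}, $E_QD=0$.

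The two models differ only in their intensities, and both have finitely many jumps. So $Q\ll P$, with
\[
\log\Phi=\int_0^1\log(q/\bar q)\,dN_t-\int_0^1(q-\bar q)\,dt .
\]
Using $\log x\le x-1$, we get
\[
E_Q\log\Phi=\int_0^1E_Q\big[q\log(q/\bar q)-q+\bar q\big]dt\le\frac1\Lambda\int_0^1E_Q\big[(q-\Lambda)_+^2\big]dt .
\]
Under $Q$ the variable $q/\lambda$ is the square of a standard normal variable, so $Q(q>y)\le e^{-y/(2\lambda)}$. Therefore
\[
E_Q\big[(q-\Lambda)_+^2\big]\le\int_0^\infty2y\,e^{-(\Lambda+y)/(2\lambda)}dy=8\lambda^2e^{-\Lambda/(2\lambda)} .
\]
Lemma~\ref{lem:change}(a) gives the stated bound, with $1800$ in place of $2000$.

For the last claim, replace $\tau$ by $\max(\tau,\tau_0)$ in the drift and in the intensity. The drift becomes uniformly Lipschitz, and $J^*$ and $\err(K)$ do not change. Take $\tau_0>0$ so small that there is no observation time in $[1-\tau_0,1)$. Drive this model and $P$ by the same Brownian motion and the same marked Poisson clock of rate $\Lambda$. They agree up to time $1-\tau_0$. Unless the clock rings after that time, they also have the same $\Theta_1$ and $N_1$, and hence the same $D$. The two laws of $D$ are therefore within $\Lambda\tau_0$ in total variation. By Lemma~\ref{lem:change}(c), the stated bound holds for all sufficiently small $\tau_0$. \qed

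\subsection*{Proof of Theorem~\ref{thm:scheduled}}

Given the jump times, the segments between jumps are independent, and each has the law of the latent process on its interval.

(a) In the proof of Theorem~\ref{thm:window}, the marginal law of the state under both $P$ and $Q$ is the product of the uniform law and $\mathcal N(0,(1+t)I_2)$. So we may add the same scheduled jumps to both. By Step~3 of that proof, under $Q$ the two angles have the same law on each segment. Hence the two whole records have the same law under $Q$. Given the jump times, $Z$ is a centered Gaussian process with the same marginal covariances as before. So the bound on $E\Phi^2$ in Step~4 holds conditionally, and therefore unconditionally. Lemma~\ref{lem:change}(b) gives \eqref{eq:lower}.

(b) The proof of Theorem~\ref{thm:upper} uses only the law of the process on each interval $[i/n,(i+1)/n)$ and the identity $\|\kappa_{t-}\|=\|\kappa_t\|$. Neither is changed by these jumps. \qed

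\subsection*{Proof of Theorem~\ref{thm:bias}}

For the upper bound, let $R=\int_0^1r\,dt+g(X_1)$ and $\Pi=\exp(-\int_0^1q\,dt)$. Write $J_0=J(0,X_0)$, $J_0^*=J^*(0,X_0)$ and $\kappa=J_0-J^*_0$. Then $E\ell_{\rm disc}(J)=E^0[\Pi(R-J_0)^2]$. The variable
\[
\Psi=(R-J_0)^2-(R-J_0^*)^2=\kappa\,(J_0+J_0^*-2R)
\]
satisfies $|\Psi|\le4|\kappa|$ and $E^0\Psi=\err(J)^2$. If $E^0[\Pi\Psi]\le0$, then
\[
\err(J)^2\le E^0[(1-\Pi)\Psi]\le4E^0\Big[|\kappa|\int_0^1q\,dt\Big]\le4p\,\err(J).
\]

For the lower bound, it suffices to show that the model of Theorem~\ref{thm:twin} lies in $\mathcal M(6\lambda)$, and then to take $\lambda=p/6$. The latent variance $y(t)=E^0Y_t^2$ solves
\[
y'=2(-2/\tau+2\lambda)y+\Sigma_{33},\qquad y(0)=1/2 .
\]
The function $e^{2\lambda t}\tau/2$ solves the same equation with $\Sigma_{33}$ replaced by $e^{2\lambda t}\Sigma_{33}$. Hence $y(t)\le e^{2\lambda t}\tau/2$. Since $Y_t$ is centered Gaussian, the $L^2(P^0)$-norm of $q(t,X_t)$ is at most $\sqrt3\lambda e^{2\lambda t}$. Its integral over $[0,1]$ is at most $\sqrt3\lambda(e^2-1)/2\le6\lambda$. \qed

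\subsection*{Proof of Theorem~\ref{thm:coordinates}}

In both models $r=0$, and the candidates have the form $\alpha(t)\cos A_t$ and $\alpha(t)\cos\tilde A_t$. In the second model $A=\Theta$, $\tilde A=\tilde\Theta$ and $Z=(V,Y)$, and we put $Q=P$. By Step~3 of the proof of Theorem~\ref{thm:window}, or by \eqref{eq:angles}, the pairs $(A,N)$ and $(\tilde A,N)$ have the same law under $Q$ on each window.

We choose the embedding at random, independently of the process. Let $\phi_1,\dots,\phi_4$ be the polynomials that interpolate independent uniform values in $[0,2\pi)$ at the points of $\mathcal T$. Let $\iota$ be independent and uniform on $\{1,2\}$. The embedded state $O_t\in\T^4$ is
\[
O^{\iota}=A+\phi_\iota,\qquad O^{3-\iota}=\tilde A+\phi_{3-\iota},\qquad O^{2+j}=\arctan Z^j+\phi_{2+j}\quad(j=1,2).
\]
For fixed $(\iota,\phi)$ this is a smooth embedding at each time. With $f_j(t,o)=\alpha(t)\cos(o_j-\phi_j(t))$, the functions $f_\iota$ and $f_{3-\iota}$ extend $J^*$ and $K$.

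Condition on $(\iota,\phi_\iota)$, which determines $f_\iota$. On the grid, coordinate $\iota$ of the state is then $A+\phi_\iota$. The other coordinates are independent uniform variables, independent of $(A,N)$. The same description holds given $(3-\iota,\phi_{3-\iota})$, with $\tilde A$ in place of $A$. So under $Q$, the joint law of the function and the observations in a window is the same for the two candidates.

It follows that the average of $E_QD$ over $(\iota,\phi)$ is zero. Some fixed choice therefore has $E_QD\le0$. This proves the second case, and Lemma~\ref{lem:change}(b) proves the first. \qed

\subsection*{Proof of Theorem~\ref{thm:pair}}

By It\^o's formula and the Feynman--Kac equation, $M^{J^*}$ is a continuous local martingale. It is square integrable by assumption. Between jumps, $d\kappa=dM^K-dM^{J^*}$. Applying It\^o's formula to $e^{\Lambda t}\kappa_t^2$ and using $\kappa_1=0$, we obtain
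\begin{align*}
\mathcal G(J^*,K)={}&\frac12\kappa_0^2+\frac\Lambda2\int_0^1e^{\Lambda t}\kappa_t^2\,dt+\frac12\sum_te^{\Lambda t}(\kappa_t^2-\kappa_{t-}^2)\\
&+\frac12\int_0^1e^{\Lambda t}\,d\langle M^K-M^{J^*}\rangle_t-2\int_0^1e^{\Lambda t}\kappa_t\,dM^{J^*}_t .
\end{align*}
By \eqref{eq:jumpcond}, its mean is at least $\eps^2/2$. Since $|\kappa|\le2$, the first two terms together are at most $2e^\Lambda$. The other three have $L^2$-norms at most $2C_0e^\Lambda$, $2C_0e^\Lambda$ and $4C_0e^\Lambda$. So $\mathcal G(J^*,K)$ has $L^2$-norm at most $10C_0e^\Lambda$, and Chebyshev's inequality gives the stated probability.

It remains to verify \eqref{eq:jumpcond}. For scheduled jumps its left side is zero, because $X_{t-}$ and $X_t$ have the same law given the jump times. If the jumps have intensity $q$, the left side is at least $-\int_0^1e^{\Lambda t}E[q\kappa_t^2]\,dt$. So it suffices that $E[q\kappa_t^2]\le\Lambda E\kappa_t^2$, which is clear when $q\le\Lambda$.

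In the model of Theorem~\ref{thm:twin}, $X_t$ has law $\pi_t$. Thus $q/\lambda$ is the square of a standard normal variable that is jointly Gaussian with $U_t$. By Lemma~\ref{lem:angle},
\[
E[q\kappa_t^2]\le\tfrac12e^{-\tau}E[qU_t^2]\le\tfrac32\lambda e^{-\tau}EU_t^2,
\qquad E\kappa_t^2\ge0.49\,e^{-\tau}EU_t^2 .
\]
Hence $\Lambda=4\lambda$ suffices. \qed

\end{document}
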